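# TEXR: A Unified Reduction From Regret Minimization to Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A curiosity-driven agent can learn its environment quickly while collecting almost no reward. The generic remedy, explore-then-commit, turns an error rate of $n^{-1/2}$ into regret $K^{2/3}$ over $K$ episodes. We show that this loss is avoidable. Our **T**runcated **EX**ploration **R**einforcement Learning (TEXR) framework wraps a black-box explorer and ends its turn with a probability set by the estimated cost of its next action. Suppose the explorer reaches mean-squared value error $C/n$ in the wrapped environments, possibly weighted by its own error bars. Then TEXR has regret $\tilde O(\sqrt{CK})$, with no further dependence on the horizon, the state and action spaces, or the function class. Building on this, we reduce regret minimization to PAC learning: on any finite class of MDPs, a policy optimizer with a Bernstein-type guarantee in the wrapped environments yields $\sqrt K$ regret. A lower bound shows that the first conversion is optimal up to logarithms, and that a Hoeffding-type PAC guarantee cannot in general give better than $K^{2/3}$.

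## 1 Introduction

Reinforcement learning (RL) asks an agent to find out how its environment works and to earn reward while doing so. The first problem has been studied extensively on its own. Practical methods reward novelty or surprise (Pathak et al., 2017). Theory provides reward-free and PAC algorithms, whose behavior during learning is unconstrained (Jin et al., 2020; Agarwal et al., 2020; Mhammedi et al., 2023; Huang & Cheng, 2026).

Combining the two goals is harder. The usual method adds an intrinsic reward to the task reward with a weight $\beta$. A small weight can trap the agent, a large weight distracts it, and each new model requires a new proof of optimism. The black-box alternative is to explore for $n$ episodes and then commit. An error of $\sqrt{C/n}$ then gives regret $n+K\sqrt{C/n}$, which is at best $C^{1/3}K^{2/3}$ (Dann et al., 2017; Jin et al., 2018). To our knowledge, no better conversion has been available for general MDPs.

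DEXR (Anonymous) proposes a third route, in which a separate exploitation policy restrains an arbitrary explorer. The exploitation policy starts each episode and hands over control with a truncation probability $p$ per step. Experiments suggest that this removes much of the sensitivity to $\beta$. The accompanying theorem, however, fixes $\beta$ at its theoretical value in a linear MDP, and it does not bound the reward lost while exploring. The question behind the design remains open: *Can an exploitation policy that only decides* ***when the explorer is in control*** *turn a good explorer into a low-regret learner?*

**Our contributions** We answer yes. The explorer should act first, and the truncation probability should depend on the action it proposes.

- We prove that TEXR converts exploration error into regret with only logarithmic loss, in arbitrary episodic MDPs (Theorem 5.2). It is invariant to the scale of the explorer's intrinsic value function.
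- We show that an algorithm which only outputs a policy also suffices, if its error bound scales with second moments (Theorem 5.4). The overhead is polynomial in the horizon and logarithmic in the size of the model class.
- We prove a lower bound that matches Theorem 5.2 for every moment $q\in[1,2]$ of the exploration error, along the whole trade-off in TEXR's single parameter (Theorem 5.5).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the method, Section 5 states the results, and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Related Works

Switching between an explorer and an exploiter within an episode appears in DEXR, in Hyper (Y. Wang et al., 2024), and in Pislar et al. (2022). The mechanism closest to ours is the advantage-based intervention of Wagener et al. (2021). There a backup policy takes over when a proposed action looks unsafe, and the learner sees an absorbing state. Their goal is safety. We randomize the intervention, tighten it over time, and analyze regret.

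Our acceptance probability has the form of inverse gap weighting (Abe & Long, 1999). That rule reduces contextual bandits to regression (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022). Its extensions to MDPs construct a policy cover inside an estimated model, using tabular, linear or similar structure (Foster et al., 2021; Qian et al., 2024; Hu et al., 2026). Amortila et al. (2024) construct covers under coverability. Our phases follow the pattern of elimination methods (Even-Dar et al., 2006; Wagenmaker & Jamieson, 2022), which require valid confidence intervals. TEXR needs neither a model nor valid intervals, and leaves all structure to the explorer.

In general decision making, PAC learning and regret have different complexity measures (Foster et al., 2023), and revealing actions separate them (Bartók et al., 2014). We identify conditions under which the separation disappears. The price of not knowing a complexity parameter is familiar from Lattimore (2015) and Marinov & Zimmert (2021). Our hard instances are a variant of apple tasting (Helmbold et al., 2000).

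The proof of Theorem 5.4 uses three older ideas: curiosity as betting against a predictor (Schmidhuber, 1997), the variational form of the squared Bellman error (Dai et al., 2018), and the halving algorithm (Littlestone, 1988). The stopping argument in Lemma A.3 is in the style of Garsia (1973).

## 3 Preliminaries

We consider episodic MDPs with countably many states and finitely many actions at each state. The step index is part of the state. Each episode starts at $s_1$ and reaches a terminal state $\bot$ within $H$ steps. A random start is modeled by a first step with a single action. Rewards may be random. They are nonnegative, and the total reward from any state is at most 1. All functions of the state vanish at $\bot$.

Write $r(s,a)$ for the mean reward and $Pf(s,a)=\mathbb E[f(s')\mid s,a]$. Policies may be randomized and history dependent. Let $V^\star$ be the optimal value function, and let $\pi^\star$ be a deterministic Markov policy that is optimal from every state. The expected regret counts all behavior, including exploration:

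$$\mathrm{Reg}(K)=KV^\star(s_1)-\mathbb E[\text{total reward in }K\text{ episodes}].$$

An *estimate* is a function $Q(s,a)\in[0,1]$. Its greedy policy $\pi^{ext}$ is the exploitation policy. Its value, gap and Bellman residual are

$$V(s)=\max_aQ(s,a),\qquad g(s,a)=V(s)-Q(s,a),\qquad e=Q-r-PV.$$

We measure its error at a state by the accumulated residual, clipped at 1:

$$U(s)=\max_a\ \min\{1,\ |e(s,a)|+PU(s,a)\}.\tag{1}$$

In particular, $U(s)\le\sup_\pi\mathbb E^\pi[\sum_h|e(s_h,a_h)|\mid s]$.

For a function $f\ge0$ on the states of an MDP $N$, define

$$\|f\|_N=\sup_{\pi,\tau}\ \mathbb E_N^\pi[f(s_\tau)],\tag{2}$$

where $\tau$ ranges over randomized stopping times. This is the largest average of $f$ over all ways of relocating the agent. Throughout, $L=1+\log_2K$.

## 4 Truncated Exploration RL

Let $N$ be an MDP, $Q$ an estimate, and $\Delta(s)>0$ a tolerance. The **truncated MDP** $N[Q,\Delta]$ has the same states and actions. When the explorer proposes $a$ at $s$, the proposal is discarded with probability

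$$p(s,a)=\frac{g(s,a)}{g(s,a)+\Delta(s)}\cdot\mathbf 1\{\Delta(s)<1\}.\tag{3}$$

If it is discarded, $\pi^{ext}$ plays the rest of the episode in $N$, starting from $s$. The explorer receives the resulting total as one reward and moves to $\bot$. Otherwise $a$ is executed in $N$.

One episode of $N[Q,\Delta]$ uses one episode of $N$ and has the same total reward. A **truncation** of $M$ is an MDP obtained from $M$ by applying this operation zero or more times. The explorer is told the rules $(Q,\Delta)$ in use and may observe the real transitions.

**Algorithm 1** TEXR: Truncated Exploration Reinforcement Learning

```
Require: Environment M, explorer, integer budget B ≥ 1
1: N_0 ← M
2: for j = 0, 1, 2, ... until K episodes have been played do
3:     Run the explorer in N_j for 2^j · B episodes
4:     Receive an estimate Q_j and error bars b_j(s) > 0    ▷ b_j ≡ 1 is allowed
5:     N_{j+1} ← N_j[Q_j, 2^{-j} · b_j]
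6: end for
```

Fewer than $L$ rules are ever applied, so each step requires at most $L$ evaluations of Equation 3.

**Design Choice: The explorer acts first** An explorer that keeps control to the end of an episode can forfeit all the remaining reward, however well it was positioned. To bound the loss of an arbitrary explorer, the exploitation policy must be able to take control back.

**Design Choice: Truncation probability $p$** Where $\Delta<1$, Equation 3 gives $(1-p)g=p\Delta$. Each unit of estimated loss therefore brings a proportional chance of losing control. Control is lost at most once, so the expected total loss is about $\Delta$, regardless of the horizon.

Truncation also damages the optimal policy, but only to second order. If the estimate has error $U$, the optimal policy is truncated with probability about $U/\Delta$ and then loses about $U$. With $U^2\approx C/n$ and $\Delta=B/n$, the damage is about $C/B$ in every phase. This is why coarse early estimates never need to be revised.

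**Design Choice: Normalized error bars** The function $b$ gives the explorer more freedom where it is uncertain. A natural choice is $b=W/W(s_1)$, where $W$ is its intrinsic value function. If $W\ge PW$, then $\|b\|_N=1$. Any constant multiplying $W$ cancels.

## 5 Results

### 5.1 Regret from exploration

**Definition 5.1.** Let $q\in[1,2]$. An algorithm is a *$q$-explorer for $M$ with constant $C$* if the following holds for every truncation $N$ of $M$ by fewer than $L$ rules and every $n\le K$. After $n$ episodes in $N$, it returns $(Q,b)$ such that

$$\mathbb E\|b\|_N\le1,\qquad \mathbb E\big\|U^q/b^{\,q-1}\big\|_N\le(C/n)^{q/2},$$

where $U$ is the error of $Q$ in $N$.

With $b\equiv1$, this says that the error is $\sqrt{C/n}$ in $q$-th moment. Nothing is assumed about the reward that the explorer collects, and the error bars need not hold pointwise.

**Theorem 5.2.** *Given a $q$-explorer with constant $C$, TEXR with any budget $B$ satisfies*

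$$\mathrm{Reg}(K)\le12LB+6L^2K\,(C/B)^{q/2}.$$

TEXR does not use $C$ or $q$ except through the choice of $B$. For $C\ge1$ we obtain the following bounds.

| Explorer | Budget $B$ (rounded up) | Regret |
|---|---|---|
| $q=2$ | $\sqrt{CKL}$ | $O(L^{3/2}\sqrt{CK})$ |
| $q=2$, $C$ unknown | $\sqrt K$ | $O(L^2C\sqrt K)$ |
| $q\in[1,2]$ | $C^{q/(2+q)}K^{2/(2+q)}$ | $O(L^2C^{q/(2+q)}K^{2/(2+q)})$ |

In the first row, the regret per episode is $\tilde O(\sqrt{C/K})$. This is the accuracy that the explorer promises if all $K$ episodes are spent exploring. Missetting $B$ by any factor, in either direction, worsens the bound by at most that factor. Slower rates are covered too. If the squared error is $\rho(n)$ and $n\rho(n)$ is nondecreasing, taking $C=K\rho(K)$ gives regret $\tilde O(K\sqrt{\rho(K)})$.

### 5.2 Regret from PAC learning

We now weaken the black box to one that only outputs a policy. In a *task* on $N$, the agent chooses at each step an action $a$ and a label $f\in[-1,1]$. The label does not affect the dynamics. The agent earns a score $z(s,a,f,r,s')\in[-1,1]$, which is a known function of its choices and the observed outcome. Let

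$$J(\pi)=\mathbb E^\pi\sum_hz_h,\qquad S(\pi)=\mathbb E^\pi\sum_hz_h^2.$$

**Definition 5.3.** A *Bernstein learner* for a class $\mathcal M$, with parameters $(C,\delta)$, has the following property. Take any truncation of a member of $\mathcal M$ by fewer than $L$ rules, any task on it that has an optimal policy, and any $m\le K$. After $m$ episodes the learner outputs $\hat\pi$ such that, with probability at least $1-\delta$, some optimal policy $\pi^\circ$ satisfies

$$J(\pi^\circ)-J(\hat\pi)\le\sqrt{\frac{C\,\big(S(\pi^\circ)+S(\hat\pi)\big)}{m}}+\frac Cm.\tag{4}$$

Bounds of this shape are standard in variance-aware RL (Zanette & Brunskill, 2019; Z. Wang et al., 2025). They hold, for example, for planning in a model learned in Hellinger distance (Lemma E.2).

**Theorem 5.4.** *Let $\mathcal M$ be any finite class of MDPs with common states and actions, horizon $H$, and rewards in $[0,1/H]$. Put $T=\lfloor14\ln|\mathcal M|\rfloor+1$ and $\delta=1/(4TK)$. From a Bernstein learner with parameters $(C,\delta)$, one can build a single algorithm that is a 2-explorer for every $M\in\mathcal M$, with constant $O\big(HT(C+H\ln\frac1\delta)\big)$. Consequently, TEXR achieves on every $M\in\mathcal M$*

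$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{H(C+H)\,K\log(2|\mathcal M|)}\Big).$$

### 5.3 Lower bound

**Theorem 5.5.** *Let $q\in[1,2]$ and $1\le C\le B\le K/8$. There is a class of at most $8K+1$ MDPs with $H=2$, containing a member $M_0$, with the following properties.*

1. *One algorithm is a $q$-explorer with constant $C$ for every member, and it has zero error on all truncations of $M_0$.*
2. *Every algorithm with $\mathrm{Reg}(K)\le B$ on $M_0$ has $\mathrm{Reg}(K)\ge\frac1{128}K(C/B)^{q/2}$ on some other member.*
3. *If $q=1$, every task on every truncation can be solved from $n$ episodes to accuracy $4\sqrt{2C\ln(1/\delta)/n}$, with probability at least $1-\delta$.*

Parts 1 and 2 show that the trade-off in Theorem 5.2 is optimal up to logarithms, even among algorithms that know the class. This covers all three rows of the table. Parts 2 and 3, with $q=C=1$ and $B=K^{2/3}$ for $K\ge512$, give a small class with PAC complexity $\tilde O(1/\epsilon^2)$ and regret $\Omega(K^{2/3})$. So Theorem 5.4 fails if the second moments in Equation 4 are replaced by a constant.

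### 5.4 Examples of explorers

Three standard kinds of exploration guarantee imply Definition 5.1.

**Proposition 5.6.** *Suppose that one of the following holds in each truncation, for each number of episodes $n$.*

1. ***Bonuses.*** *Before episode $k$, the agent computes an estimate $Q_k$, a bonus $u_k\ge0$, and intrinsic values $W_k(s,a)\in[0,1]$, with $W_k(s)=\max_aW_k(s,a)$. It plays the greedy policy $\pi_k$ of $W_k$. For some $\beta_\star,\Gamma\ge1$, with probability at least $1-1/(4n^2)$, we have for all $k$ and all state-action pairs*
$$|e_k|\le\beta_\star u_k,\qquad \min\{1,u_k+PW_k\}\le W_k\le3u_k+PW_k,$$
*and also $\sum_{k\le n}\mathbb E^{\pi_k}\sum_hu_k(s_h,a_h)\le\Gamma\sqrt n$.*
2. ***World models.*** *The agent learns a model with total rewards in $[0,1]$ and $\mathbb E\sup_\pi\mathbb E^\pi\sum_hd^2(s_h,a_h)\le E/n$. Here $d^2$ is the squared Hellinger distance between the true and learned laws of $(r,s')$.*
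3. ***Covers.*** *The agent finds a policy $\mu$ whose state-action occupancy is at least $1/c$ times that of every policy. It fits $Q$ with $\mathbb E\,\mathbb E^\mu\sum_he^2(s_h,a_h)\le E/n$.*

*Then the agent yields a 2-explorer, with constant $25\beta_\star^2\Gamma^2$, $900E$ or $HcE$, respectively.*

The inequalities in part 1 are of the kind proved for optimistic reward-free exploration (R. Wang et al., 2020; Kaufmann et al., 2021). The factor $\beta_\star$ by which the bonus understates the error need not be known. Part 2 has no dependence on the horizon. In a contextual bandit, part 3 with uniform proposals recovers the guarantee of Simchi-Levi & Xu (2022) up to logarithms. Truncation preserves tabular, linear and low-rank structure (Lemma E.3).

## 6 Conclusion & Discussion

An exploitation policy can control an arbitrary explorer through the truncation probability alone. The resulting regret is set by how well the explorer estimates values. A second-moment guarantee gives $\sqrt K$, a first-moment guarantee gives $K^{2/3}$, and both rates are tight.

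The results have three limitations. First, the guarantee must hold in truncations as well as in the original MDP. Some such condition is needed to exclude problems in which all information comes from one costly revealing action. Second, the construction in Theorem 5.4 enumerates the model class, so it is a statistical reduction, whereas TEXR itself is computationally efficient. Third, the constant $C$ is inherited from the explorer, and we claim no new rate for models whose minimax regret is already known.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024.

Anonymous. DEXR: A unified approach towards environment agnostic exploration. Manuscript under review.

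G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

D. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

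A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 2000.

H. Hu, J. Qian, and D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.

R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

E. Kaufmann et al. Adaptive reward-free exploration. *ALT*, 2021.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

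Z. Mhammedi, A. Block, D. Foster, and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.

D. Pathak, P. Agrawal, A. Efros, and T. Darrell. Curiosity-driven exploration by self-supervised prediction. *ICML*, 2017.

M. Pislar et al. When should agents explore? *ICLR*, 2022.

J. Qian, H. Hu, and D. Simchi-Levi. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796, 2024.

J. Schmidhuber. What's interesting? Technical Report IDSIA-35-97, 1997.

D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

N. Wagener, B. Boots, and C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. *ICML*, 2021.

A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

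R. Wang, S. Du, L. Yang, and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.

Y. Wang, C. Liu, Y. Li, S. Amani, B. Zhou, and L. Yang. Hyper: Hyperparameter robust efficient exploration in reinforcement learning. arXiv:2412.03767, 2024.

Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

## A Proof of Theorem 5.2

Fix an MDP $N$, an estimate $Q$ and a tolerance $\Delta$. In the three lemmas below, $P$, $r$, $V^\star$, $\pi^\star$ and $U$ refer to $N$. A subscript $h$ means evaluation at step $h$ of the trajectory. Put

$$N'=N[Q,\Delta],\qquad D=\|\Delta\|_N,\qquad R=\big\|U\min\{1,U/\Delta\}\big\|_N.$$

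**Lemma A.1.** *(Two potentials) Let $\underline V=(V-U)_+$ and $\Phi=\min\{1,V-V^\star+2U\}$.*

1. *$|V-V^\star|\le U$.*
2. *$\underline V(s)\le g(s,a)+r(s,a)+P\underline V(s,a)$ for all $(s,a)$. Hence $V^{\pi^{ext}}\ge\underline V\ge V^\star-2U$.*
3. *$0\le\Phi\le3U$, and for $a=\pi^\star(s)$,*
$$\Phi(s)-P\Phi(s,a)\ge g(s,a)\,\mathbf 1\{U(s)<1/3\}.$$

*Proof.* We have $|Q-Q^\star|\le\min\{1,|e|+P|V-V^\star|\}$, so part 1 follows by backward induction. For the other parts we use two facts, valid for every action:

$$V(s)=g+e+r+PV,\qquad\qquad U(s)<1\ \Longrightarrow\ U(s)\ge|e|+PU.\tag{5}$$

The inequality in part 2 is trivial if $\underline V(s)=0$. Otherwise $U(s)<1$, and Equation 5 gives $V(s)-U(s)\le g+r+P(V-U)\le g+r+P\underline V$. Along $\pi^{ext}$ the gap is zero, so summing gives $V^{\pi^{ext}}\ge\underline V$. Part 1 gives $\underline V\ge V^\star-2U$.

For part 3, let $\Psi=V-V^\star+2U$, which lies in $[U,3U]$ by part 1. If $\Psi(s)\ge1$, then $\Phi(s)=1\ge P\Phi$ and the indicator is zero. Otherwise $U(s)<1$ and $\Phi(s)=\Psi(s)$. Since $V^\star(s)=r+PV^\star$ at $a=\pi^\star(s)$, Equation 5 gives

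$$\Phi(s)-P\Phi\ge\Psi(s)-P\Psi\ge g+e+2|e|\ge g.\qquad\square$$

**Lemma A.2.** *(Every policy is nearly optimal) Every policy in $N'$ has value at least $V^\star(s_1)-3D-2R$.*

*Proof.* Let $\sigma$ be the first step at which $\Delta(s_\sigma)\ge1$, or the proposal is discarded, or the state is $\bot$. All earlier steps are executed in $N$, and the event $\{h<\sigma\}$ is decided before the transition at step $h$. Summing Lemma A.1(2) gives

$$\mathbb E\Big[\sum_{h<\sigma}r_h+\underline V(s_\sigma)\Big]\ge\underline V(s_1)-\mathbb E\sum_{h<\sigma}g_h.$$

Where $\Delta<1$, we have $(1-p)g=p\Delta$. Averaging over the coin at each step therefore yields

$$\mathbb E\sum_{h<\sigma}g_h=\mathbb E\big[\Delta(s_\sigma)\,\mathbf 1\{\text{the proposal at }\sigma\text{ is discarded}\}\big].$$

If the proposal at $\sigma$ is discarded, the expected remaining reward is $V^{\pi^{ext}}(s_\sigma)\ge\underline V(s_\sigma)$. If $\Delta(s_\sigma)\ge1$, the remaining reward is at least $0\ge\underline V(s_\sigma)-\Delta(s_\sigma)$. So the value of the policy is at least

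$$\underline V(s_1)-\mathbb E\Delta(s_\sigma)\ge V^\star(s_1)-2U(s_1)-D.$$

Finally, $U\le\Delta+U\min\{1,U/\Delta\}$ pointwise, so $U(s_1)\le D+R$. $\square$

**Lemma A.3.** *(The optimum survives) The optimal value of $N'$ is at least $V^\star(s_1)-6LR-6/K$.*

*Proof.* Run $\pi^\star$ in $N$ to the end of the episode. At each step, toss a coin with heads probability $p_h$. Let $\tau$ be the step of the first head, or the time of reaching $\bot$ if there is none. By Lemma A.1(2), the value of $\pi^\star$ in $N'$ is

$$V^\star(s_1)-\mathbb E\big[(V^\star-V^{\pi^{ext}})(s_\tau)\big]\ge V^\star(s_1)-2\,\mathbb EU(s_\tau).$$

Where $3U\ge\Delta$, we have $U\le3U\min\{1,U/\Delta\}$. Such states contribute at most $3R$ to $\mathbb EU(s_\tau)$. For the other states, define

$$X=(U/\Delta)\,\mathbf 1\{3U<\Delta<1\}\in[0,1).$$

Since $p\le(g/\Delta)\mathbf 1\{\Delta<1\}$, their contribution is at most

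$$\mathbb E\sum_hp_hU_h\mathbf 1\{3U_h<\Delta_h\}\le\mathbb E\sum_hg_hX_h=\int_0^1\mathbb E\sum_hg_h\mathbf 1\{X_h>t\}\,dt.$$

Let $\tau_t$ be the first step with $X_h>t$, or the time of reaching $\bot$ if there is none. If $X_h>0$, then $U_h<1/3$. Summing Lemma A.1(3) from $\tau_t$ onward gives

$$\mathbb E\sum_hg_h\mathbf 1\{X_h>t\}\le\mathbb E\Phi(s_{\tau_t})\le3\,\mathbb EU(s_{\tau_t})\le3\min\{1,R/t\}.$$

The last step holds because $U\le1$ and $U\min\{1,U/\Delta\}\ge tU$ at $s_{\tau_t}$.

Splitting the integral at $t=1/K$ bounds it by $3/K+3R\ln K$. Hence $\mathbb EU(s_\tau)\le3R(1+\ln K)+3/K$, and $1+\ln K\le L$. $\square$

*Proof of Theorem 5.2.* Put $\eta=(C/B)^{q/2}$. Let $D_j$ and $R_j$ be the quantities above for $(N_j,Q_j,2^{-j}b_j)$. For $q\in[1,2]$ and $x>0$, we have $\min\{1,x\}\le x^{q-1}$. Definition 5.1, applied conditionally on the earlier phases, gives

$$\mathbb ED_j\le2^{-j},\qquad\mathbb ER_j\le2^{j(q-1)}\Big(\frac{C}{2^jB}\Big)^{q/2}\le\eta,$$

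where we used $q-1\le q/2$.

Apply Lemma A.3 to the $j$ truncations leading from $M$ to $N_j$, and Lemma A.2 to the one leading to $N_{j+1}$. Every episode of phase $j+1$ then has expected regret at most

$$j(6L\eta+6/K)+3\cdot2^{-j}+2\eta.$$

Let $I$ be the index of the last phase, so that $I\le\log_2K=L-1$. Phase 0 costs at most $B$, and phase $j+1$ has at most $2^{j+1}B$ episodes. Therefore

$$\mathrm{Reg}(K)\le B+6IB+6I+6L^2K\eta\le12LB+6L^2K\eta.\qquad\square$$

## B Proof of Theorem 5.4

Fix the truncation rules and apply them to every member of $\mathcal M$. Below, "model" means one of the resulting MDPs, and $N$ is the true one. Put $\ell=\ln(1/\delta)$ and $m=\lfloor n/(2T)\rfloor$. If $m=0$, the claim is trivial because $U\le1$. Otherwise $m\ge n/(4T)$.

The explorer keeps a set $\mathcal V$ of candidate models, initially all of them, and performs at most $T$ rounds of the following steps.

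1. **Predict.** Let $k=\lceil|\mathcal V|/2\rceil$. Define $Q$ by backward induction. At each $(s,a)$, rank the candidates by their predictions of $r+PV$, breaking ties in a fixed way. Let $Q(s,a)$ be the $k$-th smallest prediction.
2. **Bet.** Run the learner for $m$ episodes on the task
$$z=\tfrac13\big[2f\cdot(r+V(s')-Q(s,a))-f^2\big],$$
where $r$ is the observed reward. Let $\hat\pi$ be its output.
3. **Test.** Run $\hat\pi$ for $m$ new episodes. At each step, charge the score to the $k$ lowest-ranked candidates if $f\ge0$, and to the $k$ highest-ranked candidates otherwise. After these episodes, remove every candidate whose total charge in this round exceeds $3\ell$.
4. **Stop.** If fewer than a $1/14$ fraction of the candidates were removed, return $Q$ and $b\equiv1$.

Unused episodes are played arbitrarily. If $\mathcal V$ becomes empty, the explorer returns any estimate and $b\equiv1$.

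By backward induction, both $Q(s,a)$ and $r+V(s')$ lie in $[0,(H-h+1)/H]$ at step $h$. This includes steps that end in truncation. Thus $|e|\le1$ and $|z|\le|f|\le1$.

Consider one round, conditionally on the past. Let $J^\star$ be the optimal value of its task.

**Lemma B.1.** *(The betting task) We have $J^\star=\frac13\max_\pi\mathbb E^\pi\sum_he_h^2$. Every policy in the task satisfies $S(\pi)\le12J^\star-6J(\pi)$.*

*Proof.* The conditional mean score is

$$\mathbb E[z\mid s,a,f]=\tfrac13(-2fe-f^2)=\tfrac13\big(e^2-(f+e)^2\big).$$

It is maximized by $f=-e$, which proves the first claim. For the second, use $z^2\le f^2\le2(f+e)^2+2e^2$ to get

$$S(\pi)\le4\,\mathbb E^\pi\sum_he_h^2-6J(\pi)\le12J^\star-6J(\pi).\qquad\square$$

**Lemma B.2.** *(The true model survives) In any round, $N$ is removed with probability at most $\delta$.*

*Proof.* The $k$ lowest predictions are at most $Q(s,a)$, and the $k$ highest are at least $Q(s,a)$. The prediction of $N$ equals $Q-e$. So whenever $N$ is charged, $fe\ge0$, and the conditional mean of $z$ is at most $-f^2/3$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$,

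$$\mathbb E[\exp(z/3)\mid s,a,f]\le1-f^2/9+f^2/9=1.$$

The total charge $G$ to $N$ therefore satisfies $\mathbb E\exp(G/3)\le1$. Markov's inequality gives $\Pr(G>3\ell)\le\delta$. $\square$

**Lemma B.3.** *(Large error forces progress) If $mJ^\star\ge70C+6200H\ell$, the explorer stops in this round with probability at most $3\delta$.*

*Proof.* Suppose Equation 4 holds, which fails with probability at most $\delta$. Let $x=J^\star-J(\hat\pi)$. Lemma B.1 and the inequality $\sqrt{Cy/m}\le y/48+12C/m$ give

$$x\le\frac{12J^\star+6x}{48}+\frac{13C}m.$$

Hence $x\le\frac27J^\star+15C/m\le J^\star/2$.

For a candidate $N''$, consider the policy that simulates $\hat\pi$ but submits the label 0 whenever $N''$ would not be charged. Its total score is exactly the charge to $N''$ in one episode. Its value $J_{N''}$ is therefore at most $J^\star$. Each score is charged to exactly $k$ candidates, so

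$$\frac1{|\mathcal V|}\sum_{N''\in\mathcal V}J_{N''}=\frac{k}{|\mathcal V|}J(\hat\pi)\ge\frac{J^\star}4.$$

It follows that at least a $1/7$ fraction of the candidates have $J_{N''}\ge J^\star/8$.

Fix such a candidate. Given $\hat\pi$, its charges in the $m$ test episodes are i.i.d. and lie in $[-H,H]$. By Cauchy–Schwarz and Lemma B.1, their second moment is at most $12HJ^\star$. Bernstein's inequality bounds the probability that their sum is at most $mJ^\star/16$ by

$$\exp\Big(-\frac{(mJ^\star/16)^2}{24HmJ^\star+HmJ^\star/12}\Big)\le\exp\Big(-\frac{mJ^\star}{6200H}\Big)\le\delta.$$

Since $mJ^\star/16>3\ell$, this candidate survives with probability at most $\delta$. By Markov's inequality, more than half of these candidates survive with probability at most $2\delta$. Otherwise at least a $1/14$ fraction of $\mathcal V$ is removed. $\square$

*Proof of Theorem 5.4.* With probability at least $1-4T\delta=1-1/K$, the true model is never removed and the explorer never stops in a round covered by Lemma B.3. On this event it must stop within $T$ rounds, because $|\mathcal M|(13/14)^T<1$. The returned estimate then has $mJ^\star<70C+6200H\ell$. By Lemmas E.1 and B.1, $\|U^2\|_N\le3HJ^\star$. Off this event, $\|U^2\|_N\le1$. Hence

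$$\mathbb E\|U^2\|_N\le\frac{12HT(70C+6200H\ell)+1}{n}.$$

The regret bound follows from Theorem 5.2. $\square$

## C Proof of Theorem 5.5

Let $m=\lceil(16B/C)^{q/2}\rceil$ and $A=\lfloor Cm^{2/q-1}\rfloor$. Then

$$A\ge1,\qquad Am^{1-2/q}\le C,\qquad 8B\le mA\le64B.$$

The start state has one action, which pays nothing and leads to a uniformly random context $x\in[m]$. There the agent takes one final action. In $M_0$, a safe action pays $1/2$ and each of $A$ risky actions pays 0. The model $M_{x,a}$ differs only in that risky action $a$ pays 1 in context $x$. The class has $mA+1\le8K+1$ members.

*Proof of part 1.* The explorer proposes uniformly random actions. If it ever sees a reward of 1, it has identified the model. Otherwise it guesses $M_0$. It returns the optimal $Q$-function of its guess under the given truncation rules, with $b\equiv1$. On $M_0$ this estimate is exact.

On $M_{x,a}$, let $w$ be the largest probability, over proposals at $x$, that $a$ is the executed action. Each episode identifies the model with probability at least $w/(m(A+1))$. If no episode does, then $U(x)=w$, $U(s_1)=w/m$, and $U=0$ elsewhere. In that case $\|U^q\|_N\le w/m$. Hence

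$$\mathbb E\|U^q\|_N\le\frac wm\exp\Big(-\frac{nw}{m(A+1)}\Big)\le\min\Big\{\frac1m,\frac An\Big\}\le m^{q/2-1}\Big(\frac An\Big)^{q/2}\le\Big(\frac Cn\Big)^{q/2}.\qquad\square$$

*Proof of part 2.* Let $\nu_k$ be the probability under $M_0$ of a risky action in episode $k$, and let $\nu=\sum_k\nu_k$. The regret on $M_0$ is $\nu/2$, so $\nu\le2B\le\min\{mA,KA\}/4$.

Let $\mathcal E_{k,x,a}$ be the event that episode $k$ has context $x$ and that $(x,a)$ is not played in episodes $1,\dots,k$. This event has the same probability under $M_0$ and $M_{x,a}$. Under $M_{x,a}$, it causes a loss of at least $1/2$ in episode $k$.

The context of episode $k$ is uniform and independent of the past. So under $M_0$, the expected number of risky actions tried in that context by the end of episode $k$ is at most $\nu/m+\nu_k$. The average regret over the $mA$ alternatives is therefore at least

$$\frac1{2mA}\sum_{k,x,a}\Pr\nolimits_{M_0}(\mathcal E_{k,x,a})\ge\frac{KA-K\nu/m-\nu}{2mA}\ge\frac K{4m}.$$

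Finally, $m\le32(B/C)^{q/2}$. $\square$

*Proof of part 3.* Explore as in part 1 and output an optimal task policy for the guessed model. With probability at least $1-\delta$, either the guess is correct or

$$\frac wm\le\min\Big\{\frac1m,\frac{2A\ln(1/\delta)}n\Big\}\le\sqrt{\frac{2C\ln(1/\delta)}n},$$

where we used $A/m\le C$. If the guess is wrong, the two models produce different outcomes with probability at most $w/m$ under any policy, and only in the last step. Every task value is then estimated to within $2w/m$, so the output is $4w/m$-optimal. $\square$

## D Proof of Proposition 5.6

*Proof of part 1.* On the stated event, $W_k(s)\ge PW_k(s,a)$ for all actions, so $\|W_k\|_N=W_k(s_1)$ by Lemma E.1. Backward induction in Equation 1 gives $U_k\le\beta_\star W_k$. Summing the upper bound on $W_k$ along its greedy policy gives $W_k(s_1)\le3\,\mathbb E^{\pi_k}\sum_hu_k$.

Choose the index $k$ that minimizes $W_k(s_1)$, so that $W_k(s_1)\le3\Gamma/\sqrt n$. Return $Q_k$ and

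$$b=\frac{W_k+1/n}{2\,(W_k(s_1)+1/n)}.$$

On the event, $\|b\|_N\le1/2$ and

$$\|U^2/b\|_N\le2\beta_\star^2\big(W_k(s_1)+1/n\big)W_k(s_1)\le24\beta_\star^2\Gamma^2/n.$$

We always have $1/(4n)\le b\le n$. The failure event thus adds at most $1/(4n)$ to $\mathbb E\|b\|_N$ and at most $1/n$ to $\mathbb E\|U^2/b\|_N$. $\square$

*Proof of part 2.* Return the optimal $Q$-function of the learned model and $b\equiv1$. Let $v(s,a)$ be the true variance of the reward plus $V(s')$. Lemma E.2, applied to the centered variable, gives $|e|\le2d\sqrt v+2d^2$.

Fix a starting state and a policy. Put $X=\mathbb E\sum_h|e_h|$ and $Y=\mathbb E\sum_hd_h^2$. Since $V(s)-PV\ge-|e|$ and $V\in[0,1]$,

$$\operatorname{Var}(V(s')\mid s,a)\le\big[P(V^2)-V(s)^2\big]+2\big[V(s)-PV+|e|\big].$$

The expected sum of the right side telescopes to at most $2+2X$. Also $v\le2r+2\operatorname{Var}(V(s')\mid s,a)$, so $\mathbb E\sum_hv_h\le6+4X$. By Cauchy–Schwarz,

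$$X\le2\sqrt{Y(6+4X)}+2Y\le5\sqrt Y+X/2+10Y.$$

Thus $\min\{1,X\}\le30\sqrt Y$, which gives $U(s)^2\le900\sup_\pi\mathbb E^\pi[\sum_hd_h^2\mid s]$. Now apply Lemma E.1. $\square$

*Proof of part 3.* Take $b\equiv1$. Lemma E.1 gives $\|U^2\|_N\le Hc\,\mathbb E^\mu\sum_he_h^2$. $\square$

## E Auxiliary Lemmas

**Lemma E.1.** *If $f\ge0$ and $f(s)\ge Pf(s,a)$ for all $(s,a)$, then $\|f\|_N=f(s_1)$. This applies to $f(s)=\sup_\pi\mathbb E^\pi[\sum_hy(s_h,a_h)\mid s]$ for any bounded $y\ge0$. In particular,*

$$\|U^2\|_N\le H\sup_\pi\mathbb E^\pi\sum_he_h^2.$$

*Proof.* Under every policy, $f(s_h)$ is a supermartingale, so the first claim follows from optional stopping. The second follows from the Bellman optimality equation. For the third, Cauchy–Schwarz gives $U(s)^2\le H\sup_\pi\mathbb E^\pi[\sum_he_h^2\mid s]$. $\square$

**Lemma E.2.** *Let two laws have densities $\mu$ and $\hat\mu$, and put $d^2=\int(\sqrt{\hat\mu}-\sqrt\mu)^2$. If $|y|\le c$, then*

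$$|\mathbb E_{\hat\mu}y-\mathbb E_\mu y|\le2d\sqrt{\mathbb E_\mu y^2}+cd^2.$$

*Consequently, if a learned model has $d^2\le E/m$ for the trajectory law of every policy, an optimal task policy of that model satisfies Equation 4 with $C=8HE$.*

*Proof.* Write $\hat\mu-\mu=2\sqrt\mu(\sqrt{\hat\mu}-\sqrt\mu)+(\sqrt{\hat\mu}-\sqrt\mu)^2$ and use Cauchy–Schwarz on the first term. For the consequence, apply the bound to the total score under $\pi^\circ$ and under $\hat\pi$. The total score is at most $H$ in absolute value and has second moment at most $HS(\pi)$. $\square$

**Lemma E.3.** *(Truncation preserves structure) Suppose the transitions and mean rewards of $M$ are linear in features $\phi(s,a)\in\mathbb R^d$ at each step. After $j$ truncations, the transitions are linear in $d+1$ features and the mean rewards are linear in $(j+1)d$ features. The new features are determined by $\phi$ and the truncation rules.*

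*Proof.* A proposal $a$ at $s$ passes through the rules from newest to oldest. Let $w(s,a)$ be the probability that none discards it. The transitions are then linear in $(w\phi,\,1-w)$.

Let $w_i(a'\mid s,a)$ be the probability that rule $i$ is the oldest rule to discard a proposal at this step and that $a'$ is executed. In this case, the exploitation policy of rule $i$ finishes the episode in $N_i$. Its value $V_i$ depends only on the next state. The mean reward is therefore

$$w(s,a)\,r(s,a)+\sum_{i<j}\sum_{a'}w_i(a'\mid s,a)\,\big(r+PV_i\big)(s,a').$$

Each $r+PV_i$ is linear in $\phi$. So this expression is linear in $w\phi$ and the $j$ blocks $\sum_{a'}w_i(a'\mid s,a)\,\phi(s,a')$. $\square$
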